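# Inertial and averaged Mann algorithms for solving semialgebraic hierarchical fixed point problems on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchical fixed point problem for two semialgebraic nonexpansive self-mappings of a compact convex subset of $\mathbb R^d$. No common fixed point, strong monotonicity or condition of Attouch–Czarnecki type is assumed. For the weights $\lambda_n=n^{-a}$, $0<a<1$, we prove that an inertial Mann algorithm converges to a solution of every such problem. Its rate is polynomial on every problem if and only if $a$ is irrational. Without inertia, the iterates diverge on some problem for each $a$, and their arithmetic means converge on every problem if and only if $a$ is irrational. We also determine all nonincreasing vanishing weights for which the Mann iterates, with a constant relaxation parameter in $(0,1)$, always converge to a solution. The convergence results for the inertial iterates and the means extend to semialgebraic hierarchical variational inequalities with monotone Lipschitz operators.

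**Key words.** Hierarchical fixed point problem, hierarchical variational inequality, inertial Mann algorithm, semialgebraic mapping, ergodic convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space. A mapping $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$, and $\operatorname{Fix}(T)$ denotes its set of fixed points. Given nonexpansive mappings $S,T:C\to C$, the hierarchical fixed point problem (HFPP) of Moudafi and Maingé [17] is to
$$\text{find } x^*\in \operatorname{Fix}(T)\ \text{ such that }\ \langle x^*-Sx^*,x-x^*\rangle\ge0,\quad\forall x\in \operatorname{Fix}(T).\tag{1.1}$$
Write $\operatorname{VI}(X,A)=\{p\in X:\langle Ap,x-p\rangle\ge0,\ \forall x\in X\}$. Then (1.1) is the case $A=I-S$, $B=I-T$ of the hierarchical variational inequality
$$\text{find } x^*\in\Psi:=\operatorname{VI}(F,A),\quad\text{where } F:=\operatorname{VI}(C,B).\tag{1.2}$$

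To solve (1.1) from evaluations of $S$ and $T$ alone, Moudafi [16] proposed a Mann algorithm. With a constant relaxation parameter $\nu$, it reads
$$x_{n+1}=(1-\nu)x_n+\nu\big(\lambda_nSx_n+(1-\lambda_n)Tx_n\big).\tag{1.3}$$
His convergence theorem requires $\|x_{n+1}-x_n\|=o(\lambda_n)$, which is a hypothesis on the unknown iterates. Tan, Xu and Li [21] combined (1.3) with inertial extrapolation and shrinking projections, and obtained strong convergence without this hypothesis. They assume instead that $\Psi\cap\operatorname{Fix}(S)\neq\emptyset$. Since this set equals $\operatorname{Fix}(S)\cap\operatorname{Fix}(T)$, problems in which the two levels conflict are not covered.

For conflicting levels in finite dimension, Ogura and Yamada [18] and Cabot [12] showed that related algorithms approach the solution set. Samadi and Yousefian [20] obtained gap estimates for the means of an extragradient method for (1.2). Convergence to a single solution is a stronger property. In the absence of strong monotonicity, it is usually derived from the summability condition of Attouch and Czarnecki [2, 3]. When the lower level has growth of order $r$ and $\lambda_n=n^{-a}$, this condition is guaranteed for $a>1-1/r$. The admissible exponents therefore depend on a quantity that is rarely known.

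Recently, inertial methods of the fast Krasnosel'skiĭ–Mann type [9, 11] have been adapted to hierarchical problems in Hilbert spaces. Boţ, Chenchene and Hulett [10] proved weak convergence of the iterates for a convex upper-level objective. Boţ, Chenchene, Csetnek and Hulett [8] treated a monotone upper-level operator and proved weak convergence of weighted means. Both convergence results assume a condition of Attouch–Czarnecki type.

These works raise two questions. What happens when all such conditions are dropped, and does inertia then make a provable difference? We answer both for *semialgebraic problems*, meaning that $C\subset\mathbb R^d$ is compact and $C,S,T$ are semialgebraic.

1. For $\lambda_n=n^{-a}$ with any $a\in(0,1)$, an inertial version of (1.3) converges to a solution of every semialgebraic problem. The error is $O(n^{-\varepsilon})$ if $a$ is irrational and $O((\log n)^{-\varepsilon})$ if $a$ is rational, where $\varepsilon>0$ depends on the problem and the parameters. For each rational $a$, logarithmic slowness does occur (Theorem 4.1).
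2. For the same weights, the arithmetic means of (1.3) converge on every semialgebraic problem if and only if $a$ is irrational (Theorem 5.1).
3. For $\nu\in(0,1)$ and nonincreasing weights $\lambda_n\to0$, the iterates of (1.3) converge to a solution of every semialgebraic problem if and only if $\sum\lambda_n=\infty$ and $\inf\{t>0:\sum\lambda_n^t<\infty\}$ is $1$ or $\infty$. Thus $1/n$ and $1/\log(n+2)$ always work, while every $n^{-a}$ with $0<a<1$ can fail (Theorem 5.3).

Following a curve of regularized solutions of finite length is a classical device [1, 13], and semialgebraic geometry has long supplied such curves in stochastic games [5, 7]. The device applies directly when a Tikhonov term in the algorithm singles out one curve. Our algorithms have no such term. The new ingredient is a comparison of all power curves: their limits can change only at finitely many rational exponents (Theorem 3.1). We make no claim in infinite dimension or for arbitrary nonexpansive mappings.

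## 2. Preliminaries

From now on, $C\subset\mathbb R^d$ is a nonempty compact convex semialgebraic set of diameter $D$, and $P_X$ is the metric projection onto a nonempty closed convex set $X$. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A mapping is semialgebraic if its graph is. Examples include polynomial mappings, projections onto polyhedra, balls and the positive semidefinite cone, and their compositions. By the Tarski–Seidenberg theorem, every set defined from semialgebraic sets by a first-order formula is semialgebraic [6].

We treat two settings together. In both, $\lambda\in(0,1]$, and $F,\Psi$ are given by (1.2).

**(I)** The mappings $S,T:C\to C$ are nonexpansive and semialgebraic, $A=I-S$, $B=I-T$ and $\nu\in(0,1]$. Put
$$G_\lambda=\lambda A+(1-\lambda)B,\qquad V_\lambda x=x-\nu G_\lambda x.$$

**(II)** The operators $A,B:C\to\mathbb R^d$ are monotone, Lipschitz and semialgebraic. Their Lipschitz constants have sum $\Lambda$, and $\nu>0$ satisfies $\nu\Lambda<1$. Put
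$$G_\lambda=\lambda A+B,\qquad V_\lambda x=P_C\big(x-\nu G_\lambda P_C(x-\nu G_\lambda x)\big).$$

Thus $V_\lambda$ is the step of (1.3) in setting (I) and an extragradient step in setting (II). The letters $L>0$ and $\varepsilon\in(0,1)$ denote constants that may change from line to line. They do not depend on running indices or on variable points of $C$.

**Lemma 2.1** ([6, 14]).

(i) *A semialgebraic function $\varphi:(0,1]\to[0,\infty)$ either vanishes near $0$ or satisfies $\varphi(\lambda)\sim c\lambda^k$ as $\lambda\to0$, with $c>0$ and $k\in\mathbb Q$.*

(ii) *If $f:(0,1]\times C\to\mathbb R$ is semialgebraic, there is $N$ such that, for every $u\in C$, the interval $(0,1]$ splits into at most $N$ points and intervals on each of which $f(\cdot,u)$ is monotone.*

(iii) *If $g:C\to[0,\infty)$ is continuous and semialgebraic, and $Z=g^{-1}(0)\ne\emptyset$, then $\operatorname{dist}(x,Z)\le Lg(x)^\theta$ on $C$ for some $\theta\in(0,1]$.*

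**Lemma 2.2.** *Let $q:(0,1]\times C\to C$ be semialgebraic and nonexpansive in its second variable. Then $Ju=\lim_{\lambda\to0}q(\lambda,u)$ exists and defines a semialgebraic nonexpansive mapping. For all $u\in C$ and $\lambda\in(0,1]$, both $\|q(\lambda,u)-Ju\|$ and the total variation of $q(\cdot,u)$ on $(0,\lambda]$ are at most $L\lambda^\varepsilon$.*

*Proof.* The limit exists by Lemma 2.1(ii), and $J$ is semialgebraic and nonexpansive. By equicontinuity and compactness, the convergence is uniform in $u$. Hence the bounded semialgebraic function
$$\omega(\lambda)=\sup\{\|q(\mu,u)-Ju\|:0<\mu\le\lambda,\ u\in C\}$$
tends to $0$, and $\omega(\lambda)\le L\lambda^\varepsilon$ by Lemma 2.1(i). On $(0,\lambda]$, each coordinate of $q(\cdot,u)$ has oscillation at most $2\omega(\lambda)$ and at most $N$ monotone pieces. Its variation is therefore at most $4N\omega(\lambda)$. □

**Lemma 2.3.** *In either setting, let $q_\lambda\in C$ tend to $p$ as $\lambda\to0$. If $\max_{x\in C}\langle G_\lambda q_\lambda,q_\lambda-x\rangle=o(\lambda)$, then $p\in\Psi$.*

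*Proof.* Letting $\lambda\to0$ gives $p\in F$. For $x\in F$, we have $\langle Bq_\lambda,q_\lambda-x\rangle\ge\langle Bx,q_\lambda-x\rangle\ge0$. Hence $\lambda\langle Aq_\lambda,q_\lambda-x\rangle\le o(\lambda)$, and so $\langle Ap,p-x\rangle\le0$. □

## 3. The regularized problem and its critical exponents

For $s,\lambda\in(0,1]$ and $u\in C$, let $R(s,\lambda,u)$ be the point $q\in C$ such that
$$\langle G_\lambda q-s(u-q),x-q\rangle\ge0,\quad\forall x\in C.\tag{3.1}$$
It exists and is unique because the operator in (3.1) is continuous and strongly monotone. The mapping $R$ is semialgebraic. Adding the inequalities for $q=R(s,\lambda,u)$ and $\tilde q=R(s,\lambda,\tilde u)$ gives
$$\|q-\tilde q\|^2\le\langle u-\tilde u,q-\tilde q\rangle,\tag{3.2}$$
so $R$ is nonexpansive in $u$.

If $s'\le s$ and $q'=R(s',\lambda,u)$, then (3.1) shows that $q'=R\big(s,\lambda,q'+\frac{s'}{s}(u-q')\big)$. Consequently,
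$$\|q'-R(s,\lambda,u)\|\le\Big(1-\frac{s'}{s}\Big)D,\qquad \|q'-R(s,\lambda,q')\|\le\frac{s'}{s}D.\tag{3.3}$$
In particular, $R$ is continuous in $s$. For rational $b>1$, Lemma 2.2 allows us to define
$$J_bu=\lim_{\lambda\to0}R(\lambda^b,\lambda,u),\qquad K_b=\operatorname{Fix}(J_b).$$

**Theorem 3.1.** *In either setting, $K_b$ is a nonempty compact convex subset of $\Psi$ for every rational $b>1$. Moreover, there is a finite set $\Gamma\subset\mathbb Q$ with the following property. If the rationals $b<b'$ lie in the same component of $(1,\infty)\setminus\Gamma$, then $J_b=J_{b'}=P_{K_b}$ on $C$.*

*Proof.* Since $J_b$ is a nonexpansive self-mapping of $C$, the set $K_b$ is nonempty, compact and convex. For $q=R(\lambda^b,\lambda,u)$, (3.1) gives $\langle G_\lambda q,q-x\rangle\le D^2\lambda^b$ for all $x\in C$. Hence $J_bu\in\Psi$ by Lemma 2.3.

**Step 1.** We show that the coordinates of $R(\cdot,\cdot,u)$ satisfy polynomial equations whose degrees are bounded independently of $u$. The graphs of the $d$ coordinates of $R$ are described by sign conditions on finitely many polynomials. Let $N$ be the sum of their degrees.

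Fix $u$ and a coordinate $f(s,\lambda)$ of $R(s,\lambda,u)$. Substitute $u$ into the polynomials describing this coordinate, and let $Q(s,\lambda,y)$ be the product of those that do not become identically zero. Near a point where $Q\ne0$, all the signs are constant. Since the graph of $f$ has empty interior in $\mathbb R^3$, it contains no such point. Thus
$$\sum_{0\le i,j\le N}s^i\lambda^jQ_{ij}\big(f(s,\lambda)\big)=0,\tag{3.4}$$
where the $Q_{ij}$ are polynomials in one variable, not all zero.

**Step 2.** Put $\Gamma=\{j/i:1\le i<j\le N\}$. We show that $J_b=J_{b'}$. For $t\in[b,b']$, the numbers $it+j$ with $0\le i,j\le N$ are pairwise distinct. Their order is therefore independent of $t$, and their mutual distances have a positive lower bound.

Among the pairs with $Q_{ij}\not\equiv0$, let $(i_0,j_0)$ minimize $it+j$. Taking $s=\lambda^t$ in (3.4) and dividing by $\lambda^{i_0t+j_0}$, we obtain, since $f$ is bounded,
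$$\lim_{\lambda\to0}\ \sup_{t\in[b,b']}\big|Q_{i_0j_0}\big(f(\lambda^t,\lambda)\big)\big|=0.\tag{3.5}$$
Suppose that $f(\lambda^b,\lambda)$ and $f(\lambda^{b'},\lambda)$ have different limits. Choose $c$ strictly between these limits with $Q_{i_0j_0}(c)\ne0$. For every small $\lambda$, continuity in $s$ gives $t\in[b,b']$ with $f(\lambda^t,\lambda)=c$. This contradicts (3.5).

**Step 3.** We show that $J_b=P_{K_b}$. The second estimate in (3.3), with $s=\lambda^b$ and $s'=\lambda^{b'}$, yields $J_bJ_{b'}=J_{b'}$ in the limit. By Step 2, $J_bu\in K_b$ for all $u\in C$. Passing to the limit in (3.2) with $\tilde u=p\in K_b$ gives $\langle u-J_bu,p-J_bu\rangle\le0$. This characterizes the projection. □

We call $a\in(0,1)$ *critical* if $1/a\in\Gamma$. A problem has finitely many critical exponents, and all of them are rational. If $a$ is critical, put $K(a)=K_{1/a}$. Otherwise, let $K(a)$ be the common value of $K_b$ on the component containing $1/a$. In both cases, $K(a)\subset\Psi$.

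**Lemma 3.2.** *In either setting, let $x,u\in C$, $y=V_\lambda x$ and $q=R(s,\lambda,u)$. Then*
$$\|y-q\|^2+2\nu s\langle u-q,y-q\rangle\le\|x-q\|^2+Ls^2.$$

*Proof.* Put $v=s(u-q)$. In setting (I), testing (3.1) at the point $(\lambda Sq+(1-\lambda)Tq+su)/(1+s)\in C$ gives $G_\lambda q=v$. Thus $V_\lambda q=q-\nu v$. Since $V_\lambda$ is nonexpansive, $\|y-q+\nu v\|^2\le\|x-q\|^2$, and the claim follows.

In setting (II), put $w=P_C(x-\nu G_\lambda x)$. As in [15], the projection inequalities for $y$ and $w$ give
$$\begin{aligned}\|y-q\|^2+2\nu\langle G_\lambda w,w-q\rangle&\le\|x-q\|^2-\|x-w\|^2-\|y-w\|^2+2\nu\langle G_\lambda x-G_\lambda w,y-w\rangle\\&\le\|x-q\|^2-(1-\nu\Lambda)\|y-w\|^2.\end{aligned}$$
By monotonicity and (3.1),
$$\langle G_\lambda w,w-q\rangle\ge\langle v,w-q\rangle\ge\langle v,y-q\rangle-\|v\|\|y-w\|.$$
Young's inequality now gives the claim with $L=\nu^2D^2/(1-\nu\Lambda)$. □

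Both of our algorithms are instances of the following scheme, in which $z_1=x_1\in C$ and $\gamma_n\in[0,1/4]$:
$$\begin{cases}y_n=V_{\lambda_n}x_n,\\ x_{n+1}=(1-2\gamma_n)y_n+2\gamma_nz_n,\\ z_{n+1}=(1-\gamma_n)z_n+\gamma_ny_n,\qquad n\ge1.\end{cases}\tag{3.6}$$
All three sequences stay in $C$. Put
$$E_n(p)=\|x_n-p\|^2+2\|z_n-p\|^2,\qquad \bar y_n=\frac1n\sum_{k=1}^ny_k.$$

**Proposition 3.3.** *In either setting, let $a\in(0,1)$, $\lambda_n=n^{-a}$ and $K=K(a)$. Then the sequences defined by (3.6) have the following properties.*

(i) *For all $p\in K$ and $m\ge n$,*
$$E_m(p)+2\sum_{k=n}^{m-1}\gamma_k\|y_k-z_k\|^2\le E_n(p)+Ln^{-\varepsilon}.$$

(ii) *If $a$ is not critical, then $\operatorname{dist}(\bar y_n,K)^2\le Ln^{-\varepsilon}$.*

(iii) *If $a$ is critical and $J=J_{1/a}$, then for all $u\in C$ and $m\ge n$,*
$$\sum_{k=n}^{m-1}\frac1k\langle u-Ju,y_k-Ju\rangle\le L.$$

*Proof.* Fix a rational $b>1$ with $ab>1/2$. For $u\in C$, put $s_k=\lambda_k^b=k^{-ab}$ and $q_k=R(s_k,\lambda_k,u)$. By Lemma 2.2, uniformly in $u$,
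$$\|q_n-J_bu\|+\sum_{k\ge n}\|q_{k+1}-q_k\|\le Ln^{-\varepsilon}.\tag{3.7}$$
Expanding the two convex combinations in (3.6) gives, for every $q$,
$$E_{k+1}(q)=\|y_k-q\|^2+2\|z_k-q\|^2-2\gamma_k(2-3\gamma_k)\|y_k-z_k\|^2.$$
The function $E_{k+1}$ is $6D$-Lipschitz on $C$. Hence Lemma 3.2 yields
$$E_{k+1}(q_{k+1})+2\gamma_k\|y_k-z_k\|^2+2\nu s_k\langle u-q_k,y_k-q_k\rangle\le E_k(q_k)+e_k,\tag{3.8}$$
where $e_k=L(s_k^2+\|q_{k+1}-q_k\|)$ satisfies $\sum_{k\ge n}e_k\le Ln^{-\varepsilon}$.

(i) Take $u=p$. If $a$ is not critical, choose $b>1/a$ in the component containing $1/a$, so that $s_k\le k^{-1-\varepsilon}$. If $a$ is critical, choose $b=1/a$, so that $s_k=1/k$. In both cases $J_bp=p$, and (3.7) gives $s_k\|p-q_k\|\le Lk^{-1-\varepsilon}$. Sum (3.8) from $n$ to $m-1$ and use (3.7) to replace $q_n$ and $q_m$ by $p$.

(ii) Choose $b$ in the component containing $1/a$ with $1/2<ab<1$. By Theorem 3.1, $J_b=P_K$. Divide (3.8) by $s_k$ and sum by parts. Since $1/s_k$ increases and $0\le E_k\le3D^2$ on $C$, we get
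$$2\nu\sum_{k=1}^n\langle u-q_k,y_k-q_k\rangle\le\frac1{s_n}\Big(3D^2+\sum_{k\ge1}e_k\Big)\le Ln^{ab}.$$
By (3.7), replacing $q_k$ by $P_Ku$ changes the sum by at most $Ln^{1-\varepsilon}$. Therefore $\langle u-P_Ku,\bar y_n-P_Ku\rangle\le Ln^{-\varepsilon}$ for all $u\in C$. Take $u=\bar y_n$.

(iii) Sum (3.8) with $b=1/a$. By (3.7), replacing $q_k$ by $Ju$ in the inner products costs at most $L\sum_k k^{-1-\varepsilon}$. □

## 4. The inertial Mann algorithm

**Theorem 4.1.** *Let $C\subset\mathbb R^d$ be a nonempty compact convex semialgebraic set, and let $S,T:C\to C$ be semialgebraic nonexpansive mappings. Let $\nu\in(0,1]$, $a\in(0,1)$ and $\lambda_n=n^{-a}$. Starting from any $y_0=x_1\in C$, define*
$$\begin{cases}y_n=(1-\nu)x_n+\nu\big(\lambda_nSx_n+(1-\lambda_n)Tx_n\big),\\[2pt] x_{n+1}=x_n+\dfrac{2}{n+3}(y_n-x_n)+\dfrac{n-1}{n+3}(y_n-y_{n-1}),\qquad n\ge1.\end{cases}\tag{4.1}$$
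*Then $\{x_n\}$ stays in $C$ and converges to a point $x^*\in K(a)\subset\Psi$. For some $\varepsilon>0$,*
$$\|x_n-x^*\|=\begin{cases}O(n^{-\varepsilon}),&\text{if } a \text{ is not critical, in particular if } a \text{ is irrational},\\ O\big((\log n)^{-\varepsilon}\big),&\text{if } a \text{ is critical}.\end{cases}$$
*For each rational $a\in(0,1)$, there are such a problem in $\mathbb R^3$ and a starting point for which $\limsup_n\sqrt{\log n}\,\|x_n-x^*\|>0$.*

*Proof.* **Step 1.** We show that (4.1) is the scheme (3.6) with $\gamma_n=1/(n+3)$. For this choice, (3.6) reads
$$(n+3)x_{n+1}=(n+1)y_n+2z_n,\qquad (n+3)z_{n+1}=(n+2)z_n+y_n.$$
Eliminating $z_n$ gives $2z_{n+1}=(n+2)x_{n+1}-ny_n$. Hence $2z_n=(n+1)x_n-(n-1)y_{n-1}$ for all $n\ge1$, and substitution in the first equation gives (4.1). The second equation also gives
$$z_{n+1}=\frac{3x_1+y_1+\dots+y_n}{n+3}=\bar y_n+O(1/n).\tag{4.2}$$

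Put $K=K(a)$ and $\Delta_n=\min_{p\in K}E_n(p)$. By Proposition 3.3(i),
$$\Delta_m+2\sum_{k=n}^{m-1}\gamma_k\|y_k-z_k\|^2\le\Delta_n+Ln^{-\varepsilon},\qquad m\ge n.\tag{4.3}$$
Since $x_{k+1}$ and $z_{k+1}$ lie on the segment $[y_k,z_k]$, evaluating $E_{k+1}$ at $P_Kz_k$ gives
$$\Delta_{k+1}\le6\|y_k-z_k\|^2+6\operatorname{dist}(z_k,K)^2.\tag{4.4}$$

**Step 2.** We show that $\Delta_n=O(n^{-\varepsilon})$ if $a$ is not critical. By (4.2) and Proposition 3.3(ii), $\operatorname{dist}(z_k,K)^2\le Lk^{-\varepsilon}$. For $n\le k<2n$, it follows from (4.3) and (4.4) that
$$\Delta_{2n}\le6\|y_k-z_k\|^2+Ln^{-\varepsilon}.$$
Since $\sum_{k=n}^{2n-1}\gamma_k\ge1/4$, inequality (4.3) with $m=2n$ gives
$$\tfrac{13}{12}\Delta_{2n}\le\Delta_n+Ln^{-\varepsilon}.$$
Thus $\Delta_{2^j}$ decays geometrically in $j$, and (4.3) extends the estimate to all indices.

**Step 3.** We show that $\Delta_n=O((\log n)^{-\varepsilon})$ if $a$ is critical. Let $J=J_{1/a}$. Given an integer $\ell\ge1$, put $N_i=2^{\ell^4+i\ell}$ for $0\le i\le\ell^3$. By (4.3), $\sum_k\|y_k-z_k\|^2/k\le L$. Hence one of the $\ell^3$ blocks $\mathcal I=\{k:N_i\le k<N_{i+1}\}$ satisfies
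$$\sum_{k\in\mathcal I}\frac{\|y_k-z_k\|^2}{k}\le\frac{L}{\ell^3}.$$
Since $\ell/2\le\sum_{k\in\mathcal I}1/k\le\ell$, the Cauchy–Schwarz inequality gives $\sum_{k\in\mathcal I}\|y_k-z_k\|/k\le L/\ell$.

Choose $j\in\mathcal I$ with $\|y_j-z_j\|\le L/\ell^2$, and put $u=z_j$. Because $\|z_{k+1}-z_k\|\le\|y_k-z_k\|/k$, we have $\|z_k-u\|\le L/\ell$ on $\mathcal I$. Therefore $\sum_{k\in\mathcal I}\|y_k-u\|/k\le L$, and Proposition 3.3(iii) yields
$$\frac\ell2\|u-Ju\|^2\le\sum_{k\in\mathcal I}\frac1k\langle u-Ju,y_k-Ju\rangle+D\sum_{k\in\mathcal I}\frac{\|y_k-u\|}{k}\le L.$$
Lemma 2.1(iii), applied to $x\mapsto\|x-Jx\|$, now gives $\operatorname{dist}(z_j,K)^2\le L\ell^{-\theta}$. By (4.4) and (4.3),
$$\Delta_n\le L\ell^{-\theta}+L2^{-\varepsilon\ell^4}\qquad\text{for all } n\ge2^{2\ell^4}.$$
For each large $n$, take the largest admissible $\ell$. This proves the claim.

**Step 4.** We show that $\{x_n\}$ converges. Let $p\in K$ minimize $E_n$. By Proposition 3.3(i), for $m\ge n$,
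$$\|x_m-x_n\|\le\|x_m-p\|+\|x_n-p\|\le2(\Delta_n+Ln^{-\varepsilon})^{1/2}.$$
Thus $\{x_n\}$ is a Cauchy sequence. Its limit lies in $K$ because $\operatorname{dist}(x_n,K)^2\le\Delta_n$. Letting $m\to\infty$ gives the rates. The last assertion of the theorem is proved in Example 6.4. □

The proof uses the definition of $y_n$ only through Proposition 3.3, which holds in both settings. This gives the following result.

**Corollary 4.2.** *In setting (II), let $\lambda_n=n^{-a}$ with $a\in(0,1)$, and replace the first line of (4.1) by the extragradient step $y_n=V_{\lambda_n}x_n$. Then $\{x_n\}$ converges to a solution of (1.2), with the two upper estimates of Theorem 4.1.*

**Remark 4.3.**

(i) For a fixed mapping, the second line of (4.1) is a fast Krasnosel'skiĭ–Mann update [9, 11]. The function $E_n$ is a discrete counterpart of an energy used in [8].

(ii) Algorithm (4.1) evaluates $S$ and $T$ once per iteration. It needs neither the common fixed point of [21] nor the condition on the iterates in [16]. Corollary 4.2 gives convergence of the iterates themselves for merely monotone operators at both levels, without the summability condition of [8]. On the other hand, those papers allow infinite-dimensional spaces and data that are not semialgebraic.

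## 5. The Mann algorithm without inertial step

**Theorem 5.1.** *Let $C,S,T$ be as in Theorem 4.1, and let $\nu\in(0,1]$, $a\in(0,1)$ and $\lambda_n=n^{-a}$. Starting from any $x_1\in C$, define $\{x_n\}$ by (1.3). If $a$ is not critical, in particular if $a$ is irrational, then the means $\bar x_n=\frac1n\sum_{k=1}^nx_k$ converge to a point of $K(a)\subset\Psi$. For each rational $a\in(0,1)$, there is such a problem in $\mathbb R^3$ on which the means diverge for almost every starting point.*

*Proof.* Algorithm (1.3) is (3.6) with $\gamma_n=0$. In this case $z_n=x_1$ and $y_n=x_{n+1}$. By Proposition 3.3(i), $\lim_n\|x_n-p\|$ exists for every $p\in K(a)$. By Proposition 3.3(ii), all cluster points of $\{\bar x_n\}$ lie in $K(a)$.

We finish with the usual argument of nonlinear ergodic theory [4, 19]. Let $p,p'$ be two cluster points of $\{\bar x_n\}$. Since $\|x_n-p\|^2-\|x_n-p'\|^2$ converges, so do $\langle x_n,p-p'\rangle$ and $\langle\bar x_n,p-p'\rangle$. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. The last assertion is proved in Example 6.3. □

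The same proof applies to the regularized extragradient iteration studied in [20].

**Corollary 5.2.** *In setting (II), let $x_1\in C$ and $x_{n+1}=V_{\lambda_n}x_n$, where $\lambda_n=n^{-a}$ and $a\in(0,1)$ is irrational. Then $\{\bar x_n\}$ converges to a solution of (1.2).*

We next determine when neither inertia nor averaging is needed.

**Theorem 5.3.** *Let $\nu\in(0,1)$, and let $\{\lambda_n\}\subset(0,1]$ be nonincreasing with $\lambda_n\to0$. The sequence defined by (1.3) converges to a point of $\Psi$ for every semialgebraic problem and every starting point if and only if one of the following conditions holds:*

(C1) $\sum_n\lambda_n=\infty$, *and* $\sum_n\lambda_n^t<\infty$ *for every* $t>1$;

(C2) $\sum_n\lambda_n^t=\infty$ *for every* $t>0$.

*Proof.* **Step 1.** We show that (C1) is sufficient. This is the argument of Attouch and Czarnecki [2], combined with the Łojasiewicz inequality. Fix $p\in\Psi$ and put
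$$\varphi(x)=\|Ax-Ap\|^2+2\langle Ap,P_Fx-p\rangle\ge0.$$
By Lemma 2.1(iii), $\|x-P_Fx\|\le L\|Bx\|^\theta$. Since $S$ and $T$ are nonexpansive,
$$2\langle Bx,x-p\rangle\ge\|Bx\|^2,\qquad 2\langle Ax,x-p\rangle\ge\varphi(x)-L\|Bx\|^\theta.$$
Also, $\|G_\lambda x\|^2\le(1-\lambda)\|Bx\|^2+L\lambda\|Bx\|^\theta+L\lambda^2$. Expanding $x_{n+1}=x_n-\nu G_{\lambda_n}x_n$ and using Young's inequality, we obtain for $\lambda_n\le1/2$
$$\begin{aligned}\|x_{n+1}-p\|^2-\|x_n-p\|^2+\nu\lambda_n\varphi(x_n)&\le-\tfrac{\nu(1-\nu)}2\|Bx_n\|^2+L\lambda_n\|Bx_n\|^\theta+L\lambda_n^2\\&\le-\tfrac{\nu(1-\nu)}4\|Bx_n\|^2+L\lambda_n^{2/(2-\theta)}.\end{aligned}$$
The last term is summable. Hence $\|x_n-p\|$ converges, $Bx_n\to0$ and $\liminf_n\varphi(x_n)=0$.

Thus some cluster point $\hat x\in F$ satisfies $A\hat x=Ap$ and $\langle Ap,\hat x-p\rangle=0$. For $x\in F$, we get $\langle A\hat x,x-\hat x\rangle=\langle Ap,x-p\rangle\ge0$, so $\hat x\in\Psi$. Taking $p=\hat x$ shows that $x_n\to\hat x$.

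**Step 2.** We show that (C2) is sufficient. Let $F_\lambda=\operatorname{Fix}(V_\lambda)$, which is nonempty, compact and convex. Lemma 2.2 applies to $(\lambda,u)\mapsto P_{F_\lambda}u$. Its limit $J_\infty u$ belongs to $\Psi$ by Lemma 2.3. For $p_n=P_{F_{\lambda_n}}u$, we have $\sum_n\|p_{n+1}-p_n\|<\infty$ and
$$\|x_{n+1}-p_n\|^2\le\|x_n-p_n\|^2-\nu(1-\nu)\|G_{\lambda_n}x_n\|^2.$$
Hence $\|x_n-J_\infty u\|$ converges for every $u\in C$, and $\sum_n\|G_{\lambda_n}x_n\|^2<\infty$.

For $\eta>0$, the function
$$\lambda\mapsto\min\big\{1,\ \inf\{\|G_\lambda x\|:x\in C,\ \operatorname{dist}(x,F_\lambda)\ge\eta\}\big\}$$
is semialgebraic and, by compactness, positive. By Lemma 2.1(i), it is at least $c\lambda^k$ near $0$ for some $c,k>0$. Condition (C2) therefore forces $\liminf_n\operatorname{dist}(x_n,F_{\lambda_n})=0$.

Take a subsequence along which this distance tends to $0$ and $x_n\to\hat x$. Then $J_\infty\hat x=\hat x$, so the whole sequence converges to $\hat x\in\Psi$.

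**Step 3.** We show necessity. If $\sum_n\lambda_n<\infty$, take $C=[0,1]$, $T=I$, $S=0$ and $x_1=1$. Then $\Psi=\{0\}$, but $x_{n+1}=(1-\nu\lambda_n)x_n$ has a positive limit. If $\sum_n\lambda_n=\infty$ and both conditions fail, then $\sigma=\inf\{t>0:\sum_n\lambda_n^t<\infty\}$ lies in $(1,\infty)$. Example 6.2 gives divergence in this case. □

## 6. Examples

In this section, we prove the negative assertions of Theorems 4.1, 5.1 and 5.3. All three come from one family of polynomial problems in $\mathbb R^3$.

Let $\alpha\ge1$ and $\beta\ge\alpha+2$ be integers, and put
$$\tau=2\beta-\alpha-1>\beta,\qquad \rho=\frac1{\beta+\tau},\qquad\kappa=\frac1{5+\alpha^2}.$$
Identify $\mathbb R^2$ with $\mathbb C$. Let $\Phi(u)$ be either $-iu$ or $|u|^2u$. On the cylinder $C=\{(u,h):|u|\le\rho,\ 0\le h\le1\}$, define
$$S(u,h)=(u,1),\qquad T(u,h)=(u,h)-\kappa\big(h^\beta\Phi(u)+h^\tau u,\ h^\alpha\big).\tag{6.1}$$

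**Lemma 6.1.** *The mappings (6.1) are nonexpansive self-mappings of $C$, and $\Psi=\operatorname{Fix}(T)=\{(u,0):|u|\le\rho\}$.*

*Proof.* The claim for $S$ is clear. On the disc $|u|\le\rho$, the mapping $\Phi$ is monotone, $\|\Phi'(u)\|\le1$ and $|\Phi(u)|\le\rho$. Hence
$$|\beta h^{\beta-1}\Phi(u)+\tau h^{\tau-1}u|\le h^{\beta-1}=h^{\tau/2}h^{(\alpha-1)/2}.$$
Let $M$ be the derivative of $I-T$ at $(u,h)$. For $\zeta=(\xi,k)\in\mathbb R^2\times\mathbb R$, put $Q=h^\tau|\xi|^2+h^{\alpha-1}k^2$. Then
$$\langle M\zeta,\zeta\rangle\ge\kappa\big(Q-h^{\beta-1}|\xi||k|\big)\ge\frac{\kappa Q}2,$$
$$\|M\zeta\|^2\le\kappa^2\Big[\big(2h^\beta|\xi|+h^{\beta-1}|k|\big)^2+\alpha^2h^{2\alpha-2}k^2\Big]\le\kappa^2(5+\alpha^2)Q=\kappa Q.$$
Thus $\|\zeta-M\zeta\|\le\|\zeta\|$, and $T$ is nonexpansive on the convex set $C$.

Comparison of $T(u,h)$ with $T(0,h)=(0,h-\kappa h^\alpha)$ shows that $T(C)\subset C$. The fixed points of $T$ form the bottom disc. On this disc, $I-S=(0,-1)$ is normal to it, so every fixed point is a solution. □

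In the examples, we write $x_n=(u_n,h_n)$. The last coordinate of $V_{\lambda_n}(u,h)$ is
$$f_n(h)=h+\nu\big(\lambda_n(1-h)-(1-\lambda_n)\kappa h^\alpha\big).$$
On $[0,1]$, we have $0\le f_n'\le1$, and $f_{n+1}\le f_n$ when the weights are nonincreasing.

**Example 6.2** (Divergence of the Mann iterates). Let $\nu\in(0,1]$, and let $\{\lambda_n\}\subset(0,1]$ be nonincreasing with $\sigma=\inf\{t>0:\sum_n\lambda_n^t<\infty\}\in(1,\infty)$. Choose $\alpha,\beta$ so that
$$\sum_n\lambda_n^{\beta/\alpha}=\infty,\qquad\sum_n\lambda_n^{\tau/\alpha}<\infty.\tag{6.2}$$
For instance, take $\alpha>3/(\sigma-1)$ and $\beta=\lceil\sigma\alpha\rceil-1$. Let $\Phi(u)=-iu$, and start (1.3) at any point with $u_1\ne0$.

We have $h_{n+1}=f_n(h_n)$. If $h_{n+1}\le h_n$, then $h_{n+2}\le h_{n+1}$. Hence $\{h_n\}$ is eventually monotone, and the recursion shows that its limit is $0$. The differences $d_n=h_n-h_{n+1}$ are therefore eventually nonnegative and summable. From the identity $(1-\lambda_n)\kappa h_n^\alpha=\lambda_n(1-h_n)+d_n/\nu$, we obtain for large $n$
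$$\lambda_n/L\le h_n^\alpha\le L(\lambda_n+d_n).\tag{6.3}$$
By (6.2), $\sum_nh_n^\beta=\infty$ and $\sum_nh_n^\tau<\infty$.

The first component satisfies
$$u_{n+1}=(1-c_nh_n^\tau+ic_nh_n^\beta)u_n,\qquad c_n=\nu\kappa(1-\lambda_n).$$
The moduli of these factors lie in $[1-c_nh_n^\tau,1]$, so $|u_n|$ has a positive limit. Their arguments are nonnegative, tend to $0$ and have infinite sum. Hence the cluster points of $\{x_n\}$ fill a circle of positive radius. This applies in particular to $\lambda_n=n^{-a}$ for every $a\in(0,1)$.

**Example 6.3** (Divergence of the means for rational exponents). Let $\lambda_n=n^{-a}$ with $a\in(0,1)$ rational. Write $a=\alpha/\beta$ with $\beta\ge\alpha+2$, doubling both integers if necessary. Then (6.2) holds, so $\{u_n\}$ in Example 6.2 diverges whenever $u_1\ne0$. By (6.3),
$$|u_{n+1}-u_n|\le Lh_n^\beta\le L(1/n+d_n)$$
for large $n$. Consequently, for every $\eta>0$,
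$$\limsup_{n\to\infty}\ \max_{n\le k\le(1+\eta)n}|u_k-u_n|\le L\eta.$$
Suppose that the means of $\{u_n\}$ converge to $\hat u$. Then the means over $n<k\le(1+\eta)n$ also converge to $\hat u$, and so $\limsup_n|u_n-\hat u|\le L\eta$. Since $\eta$ is arbitrary, $u_n\to\hat u$, a contradiction. Hence $\{\bar x_n\}$ diverges.

**Example 6.4** (Logarithmic convergence of the inertial iterates). Take $a=\alpha/\beta$ as in Example 6.3, and let $\Phi(u)=|u|^2u$. Start (4.1) with a real $u_1\in(0,\rho]$. By (3.6), $h_{n+1}=f_n(h_n)+O(1/n)$.

We first estimate $h_n$. Put $\eta_n^+=(2\lambda_n/\kappa)^{1/\alpha}$ and $\eta_n^-=(\lambda_n/(2\kappa))^{1/\alpha}$. Then
$$f_n(\eta_n^+)-\eta_n^+\sim-\nu\lambda_n,\qquad f_n(\eta_n^-)-\eta_n^-\sim\nu\lambda_n/2,\qquad\eta_{n+1}^\pm-\eta_n^\pm=O(1/n).$$
Since $0\le f_n'\le1$ and $1/n=o(\lambda_n)$, for large $n$ we have
$$h_{n+1}-\eta_{n+1}^+\le\max\{h_n-\eta_n^+,0\}-\frac{\nu\lambda_n}4,\qquad \eta_{n+1}^--h_{n+1}\le\max\{\eta_n^--h_n,0\}-\frac{\nu\lambda_n}4.$$
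As $\sum_n\lambda_n=\infty$, eventually $\eta_n^-\le h_n\le\eta_n^+$. Thus $h_n^\beta$ has exact order $1/n$, and $h_n^\tau=O(n^{-\tau/\beta})$.

Let $Y_n$ and $Z_n$ be the first components of $y_n$ and $z_n$. By induction, they and $u_n$ are real and positive, with $u_n/2\le Y_n\le u_n$. By (3.6), the quantity $W_n=u_n+2Z_n$ satisfies
$$W_n-W_{n+1}=u_n-Y_n=\nu\kappa(1-\lambda_n)\big(h_n^\beta u_n^3+h_n^\tau u_n\big).$$
Hence $\sum_nu_n^3/n<\infty$. Since $\{x_n\}$ converges by the first part of Theorem 4.1, its limit is $x^*=0$.

Because $u_n\le W_n$, the same identity gives $W_{n+1}\ge W_n(1-LW_n^2/n-Ln^{-\tau/\beta})$. For large $n$, it follows that
$$W_{n+1}^{-2}\le(1+Ln^{-\tau/\beta})W_n^{-2}+L/n.$$
As $\tau>\beta$, we obtain $W_n^{-2}=O(\log n)$. If $u_n=o((\log n)^{-1/2})$, then (4.2) would give the same estimate for $Z_n$ and hence for $W_n$, which is impossible. Therefore
$$\limsup_{n\to\infty}\sqrt{\log n}\,\|x_n-x^*\|>0.$$

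**Remark 6.5.** The mappings (6.1) have no common fixed point. At the solution $x^*=0$,
$$\sup_{x\in C}\langle-\lambda Ax^*-Bx,x-x^*\rangle\ge\max_{0\le h\le1}(\lambda h-\kappa h^{\alpha+1}),$$
and the right-hand side has order $\lambda^{1+1/\alpha}$. Conditions of Attouch–Czarnecki type require the left-hand side to be summable along $\lambda_n=n^{-a}$, so they fail for all $a\le\alpha/(\alpha+1)$. Theorem 4.1 still applies to all these exponents, and Theorem 5.1 applies to the irrational ones. On the problem of Example 6.3, both the Mann iterates and their means diverge, while the inertial algorithm (4.1) converges with the same weights.

## References

[1] H. Attouch and R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, J. Differential Equations 128 (1996), 519–540.

[2] H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations 248 (2010), 1315–1344.

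[3] H. Attouch, M.-O. Czarnecki and J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems, SIAM J. Optim. 21 (2011), 149–173.

[4] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. A-B 280 (1975), A1511–A1514.

[5] T. Bewley and E. Kohlberg, The asymptotic theory of stochastic games, Math. Oper. Res. 1 (1976), 197–208.

[6] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[7] J. Bolte, S. Gaubert and G. Vigeral, Definable zero-sum stochastic games, Math. Oper. Res. 40 (2015), 171–191.

[8] R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.

[9] R. I. Boţ, E. Chenchene and J. M. Fadili, Generalized fast Krasnoselskii–Mann method with preconditioners, preprint, 2024.

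[10] R. I. Boţ, E. Chenchene and D. A. Hulett, Fast diagonal methods for convex optimization over monotone inclusions, arXiv:2612.00366.

[11] R. I. Boţ and D.-K. Nguyen, Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, SIAM J. Numer. Anal. 61 (2023), 2813–2843.

[12] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005), 555–572.

[13] R. Cominetti, J. Peypouquet and S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008), 3753–3763.

[14] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497–540.

[15] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747–756.

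[16] A. Moudafi, Krasnoselski–Mann iteration for hierarchical fixed-point problems, Inverse Problems 23 (2007), 1635–1640.

[17] A. Moudafi and P. E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, Fixed Point Theory Appl. 2006 (2006), 95453.

[18] N. Ogura and I. Yamada, Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping, Numer. Funct. Anal. Optim. 24 (2003), 129–135.

[19] G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, J. Math. Anal. Appl. 72 (1979), 383–390.

[20] S. Samadi and F. Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, SIAM J. Optim. 35 (2025), 369–399.

[21] B. Tan, S. Xu and S. Li, Inertial shrinking projection algorithms for solving hierarchical variational inequality problems, J. Nonlinear Convex Anal. 21 (2020), 871–884.
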